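# Sharp Relative Trust: Deep Perturbation Theory without Products of Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a deep network change when each of its $L$ layers moves by $\omega$ in operator norm? Architecture-aware optimisers answer with a product of operator norms, which suggests steps of order $1/L$. Linearising the network suggests $L^{-3/2}$. This paper determines the worst case, up to absolute constants, for wide relu networks at He initialisation. Perturbations reinforce one another over only $\omega^{-2/5}$ consecutive layers. In a deeper network, the features can rotate by $\omega^{2/5}$, their alignment with the readout can reach $\omega^{3/5}$, and the logarithm of their norm can change by $\omega^{4/5}L$. The trust radius therefore scales as $L^{-5/4}$. We also show that the linearised output is uniformly accurate up to radius $L^{-5/2}$, where it breaks down. It follows that no optimiser can rotate the features appreciably while each layer moves by a vanishing amount, however many layers there are. The proof follows the Wills functional of the set of reachable features from layer to layer.

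## 1 Introduction

To derive an optimiser from a neural architecture, one must know how the network responds when all of its layers change together. Automatic gradient descent (AGD; Bernstein et al., 2023) takes this information from *deep relative trust*, a bound built from the product of the layers' operator norms. The bound suggests moving each layer by a relative amount $\eta/L$. Combined with an assumption that the network's linearisation error is orthogonal to the loss gradient, it gives a rule for the learning rate $\eta$ with no explicit dependence on depth.

For random relu networks, however, the product of norms is exponentially too large. The bounds from the theory of overparameterised networks are polynomial in depth, but they apply only on very small balls. Neither kind of bound shows which depth scaling is correct.

So what is the true size of the trust region? The answer depends on one length scale, which we call the *coherence depth*. Here is the heuristic. Over $n$ layers, well-chosen perturbations add up to a displacement $\omega n$ along the backpropagated direction. Each random layer scatters this displacement, and the scattered parts add in quadrature to an angle $\omega n^{3/2}$. That angle is also the fraction of relu gates that switch in each layer. The backpropagated direction is lost when $n\cdot\omega n^{3/2}\approx1$, that is, after $\omega^{-2/5}$ layers.

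The difficulty is to show that no other perturbation does better. An adversary sees every weight, and could try to exploit the switching gates. We exclude this in three steps:

**Step 1: Measure the reachable set.** We summarise all features reachable at a given layer by one number, a weighted *Wills functional*. It controls both their radius and their Gaussian width.

**Step 2: Decouple the layer.** An exponential form of *Gordon's inequality* bounds the change in this number by an integral over a single neuron.

**Step 3: Close the recursion.** A random layer shrinks high-dimensional volumes, and relu shrinks angles. These two effects together offset what the adversary gains.

**Summary of contributions.** Theorem 1 gives matching upper and lower bounds at every depth, for every $\omega$ below an absolute constant. Theorem 2 locates the radius at which linearisation fails. Its corollary is a majorisation at initialisation that needs no orthogonality assumption. All results concern Gaussian weights, with the width tending to infinity first.

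| Analysis | Feature perturbation | Range | Matching lower bound |
|---|---|---|---|
| Deep relative trust | $(2\sqrt2)^L[(1+\omega/2)^L-1]$ | all $\omega$ | no |
| Allen-Zhu et al. (2019) | $O(\omega L^{5/2}\sqrt{\log m})$ | $\omega\lesssim L^{-9/2}/\log^3m$ | no |
| This paper | $\exp\Theta(\min\{\omega L^{3/2},\omega^{4/5}L\})-1$ | $\omega\le\omega_0$ | yes |

*Table 1: Worst-case perturbation bounds at He initialisation.* The width is $m$, and $\omega_0$ is an absolute constant.

### 1.1 Related work

**Optimisation theory.** Perturbation bounds based on products of norms appear in Neyshabur et al. (2018) and Bernstein et al. (2020). They underlie AGD and the modular norm (Large et al., 2024). Near a random initialisation, the closest results are those of Allen-Zhu et al. (2019), quoted in Table 1, and of Cao & Gu (2019). In our normalisation, the latter bound the linearisation error by $O(\omega^{4/3}L^3\sqrt{\log m})$ on a layerwise Frobenius ball of radius $\omega\lesssim L^{-6}/\log^{3/2}m$. Unlike ours, these two results give explicit finite widths.

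**Deep learning theory.** Pennington et al. (2017) computed the spectrum of the Jacobian of a random relu network. Jelassi et al. (2023) obtained the learning rate scaling $L^{-3/2}$ from the first-order effect of a gradient step; see also Chizat & Netrapalli (2024). Hayou et al. (2019) showed that the angle between two fixed inputs decays like $1/L$. Dirksen et al. (2025) estimated Lipschitz constants with respect to an input of dimension much smaller than the width. A weight perturbation differs in that it injects a full-dimensional disturbance at every layer.

**Gaussian processes.** The Gaussian form of the Wills functional is due to Vitale (1996), and its monotonicity under contractions to Mourtada (2023). Applying the inequality of Gordon (1985, 1988) to exponential moments is the *lifting* idea of Stojnic (2013). Our lower bound uses Gaussian conditioning in the manner of Bolthausen (2014) and Yang & Hu (2021). The new ingredient is a recursion that combines these tools without losing a constant factor per layer.

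### 1.2 Preliminaries

**Definition 1 (Norms).** For $u,v\in\mathbb R^m$, put $\langle u,v\rangle=u^\top v/m$ and $\|u\|=\langle u,u\rangle^{1/2}$. The operator norm of a matrix is $\|\cdot\|_*$. A bounded family of vectors $q=(q_\alpha)$ has *Gaussian width* $\operatorname{wid}(q)=\mathbb E\sup_\alpha\langle g,q_\alpha\rangle$, where $g\sim N(0,I_m)$.

A *Gaussian layer* is an $m\times m$ matrix with independent $N(0,1/m)$ entries. The non-linearity is $\varphi(z)=\sqrt2\max(z,0)$, applied entrywise.

We fix $L$ and $\omega$ and let $m\to\infty$. *With high probability* (whp) means with probability tending to one, and $o(1)$ tends to zero in probability. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. In particular they do not depend on $L$ or $\omega$.

We often use that a Gaussian layer has $\|W\|_*\le3$ whp. We also use Gaussian concentration: for uniformly bounded families, $\sup_\alpha[\langle g,q_\alpha\rangle+\Psi_\alpha]$ is within $o(1)$ of its mean.

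**Fact 1 (Gordon's inequality).** Let $W$ be a Gaussian layer. Let $g,Z\in\mathbb R^m$ and $\xi\in\mathbb R$ be standard Gaussian, with all four independent. For $\beta>0$ and a bounded deterministic family $(q_\alpha,y_\alpha,\Psi_\alpha)$, the first of these variables is stochastically dominated by the second:
$$\sup_\alpha\Big[\Psi_\alpha-\beta\|Wq_\alpha-y_\alpha\|+\frac{\beta\xi\|q_\alpha\|}{\sqrt m}\Big],\qquad \sup_\alpha\Big[\Psi_\alpha-\beta\big\|\,\|q_\alpha\|Z-y_\alpha\big\|+\beta\langle g,q_\alpha\rangle\Big].$$

This is the Gaussian min–max theorem (Gordon, 1985, 1988), with the inner variable on the sphere of radius $\beta$.

**Fact 2 (Arc-cosine kernel; Cho & Saul, 2009).** Standard normal variables $Y,Y'$ with correlation $\cos\vartheta$ have opposite signs with probability $\vartheta/\pi$, and
$$\mathbb E\,\varphi(Y)\varphi(Y')=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi.$$

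## 2 Perturbation Theory for a Generic Random Layer

This section studies what one random layer does to an arbitrary weighted set of vectors. Section 3 applies the results along a deep network. Every proof is in Appendix A.

### 2.1 Measuring a weighted set

**Definition 2 (Wills exponent).** For $\theta>0$ and a bounded family of vectors $q_\alpha$ with real weights $\Psi_\alpha$, put
$$\mathcal W_\theta(q,\Psi)=\frac1m\log\mathbb E_g\exp\Big(m\sup_\alpha\big[\theta\langle g,q_\alpha\rangle-\tfrac12\theta^2\|q_\alpha\|^2+\Psi_\alpha\big]\Big).$$

Informally, this quantity counts well-separated points as a union bound does, and charges nearby points only their Gaussian width. The next lemma lists what we need from it.

**Lemma 1 (Basic properties).** For $0<H<1$:

- (a) $\sup_\alpha\Psi_\alpha\le\mathcal W_\theta(q,\Psi)$;
- (b) $\theta\operatorname{wid}(q)\le\mathcal W_\theta(q,\Psi)+\sup_\alpha[\tfrac12\theta^2\|q_\alpha\|^2-\Psi_\alpha]$;
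- (c) $\mathcal W_{(1-H)\theta}(q,(1-H)\Psi)\le(1-H)\,\mathcal W_\theta(q,\Psi+\tfrac12H\theta^2\|q\|^2)$.

We also need a weighted version of the comparison theorem of Mourtada (2023).

**Lemma 2 (Contraction).** If $\theta\|q_\alpha-q_{\alpha'}\|\le\theta'\|q'_\alpha-q'_{\alpha'}\|$ for all $\alpha,\alpha'$, then $\mathcal W_\theta(q,\Psi)\le\mathcal W_{\theta'}(q',\Psi)$.

### 2.2 Decoupling the set from the neurons

The Wills exponent appears on its own when Fact 1 is exponentiated.

**Lemma 3 (Decoupling).** Suppose that $\|q_\alpha\|=e$ for all $\alpha$. Let $F$ be a bounded function on a bounded set $K\subset\mathbb R^m$, and let $\mu\in\mathbb R^m$. Then
$$\mathbb E_W\exp\Big(m\sup_{\alpha,\,z\in K}\big[\Psi_\alpha+F(z)-\beta\|\mu+Wq_\alpha-z\|\big]\Big)\le\exp\big(m\mathcal W_\beta(q,\Psi)\big)\;\mathbb E_Z\exp\Big(m\sup_{z\in K}\big[F(z)-\beta\|\mu+eZ-z\|\big]\Big).$$

The last factor depends on the family only through $e$. We will reduce it to the following scalar integral.

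**Lemma 4 (One neuron).** Let $\theta,\lambda>0$ and $y,\bar z\in\mathbb R$. Put $a=\theta^2/\lambda$ and $D(z)=\varphi(z)-\varphi(\bar z)$. For a standard normal $g$,
$$\mathbb E\exp\sup_{z\in\mathbb R}\big[\theta gD(z)-\tfrac12\theta^2D(z)^2-\tfrac12\lambda(z-y)^2\big]\le\begin{cases}\sqrt{1+2a},&y\ge0,\\[2pt]1+\tfrac a2\exp\!\big(-\theta^2y^2/(4a^2)\big),&y<0.\end{cases}$$

Half of the neurons are active, so the average logarithm is close to $\frac14\log(1+2a)\approx a/2-a^2/2$. The negative quadratic term is the loss of volume mentioned in Step 3.

## 3 Perturbation Theory for Deep Networks

**Definition 3 (Random relu network).** Let $W_1,\dots,W_L$ be Gaussian layers and let $v\sim N(0,I_m)$, all independent. For a fixed input with $\|x\|=1$, put
$$h_0=x,\qquad h_k=\varphi(W_kh_{k-1}),\qquad f(x;w)=\langle v,h_L\rangle.$$
An *$\omega$-perturbation* is a tuple $\Delta w=(\Delta W_1,\dots,\Delta W_L)$ with every $\|\Delta W_k\|_*\le\omega$. It may depend on the input and on all the weights. The perturbed features are denoted $h'_k$.

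This is He initialisation, with the factor $\sqrt2$ moved into the non-linearity. The readout has the scale used by AGD and by the maximal update parameterisation. By the law of large numbers, $\|h_k\|=1+o(1)$ and $f(x;w)=o(1)$.

**Definition 4 (Coherence depth).** The *coherence depth* is $\ell=\min\{L,\omega^{-2/5}\}$.

**Theorem 1 (Sharp relative trust).** There is an absolute constant $\omega_0>0$ such that the following holds whp for each $L\ge1$ and $0<\omega\le\omega_0$. With suprema taken over all $\omega$-perturbations,
$$\begin{aligned}
\sup\angle(h_L',h_L)&\asymp\omega\ell^{3/2}&&=\min\{\omega L^{3/2},\ \omega^{2/5}\}, &&\text{(rotation)}\\
\sup|\langle v,h_L'\rangle|/\|h_L'\|&\asymp\omega\ell&&=\min\{\omega L,\ \omega^{3/5}\}, &&\text{(alignment)}\\
\sup\pm\log(\|h_L'\|/\|h_L\|)&\asymp\omega\ell^{1/2}L&&=\min\{\omega L^{3/2},\ \omega^{4/5}L\}. &&\text{(gain)}
\end{aligned}$$
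The last line holds for each sign. Consequently, with $\Phi=\omega\ell^{1/2}L$,
$$\exp(c\Phi)-1\le\sup\|h_L'-h_L\|\le\exp(C\Phi)-1.$$

So the largest possible change in the features is of order one when $\omega\asymp L^{-5/4}$. At the AGD scaling $\omega=\eta/L$, with $\eta$ fixed and $L$ large, the features can be amplified by $\exp(c\,\eta^{4/5}L^{1/5})$. At $\omega=L^{-3/2}$, they can change by only $O(L^{-1/5})$.

### 3.1 Deriving the upper bound

Since $\varphi$ is positively homogeneous, we can follow directions and norms separately. Put
$$\bar t_k=\frac{h_k}{\|h_k\|},\qquad t_k=\frac{h_k'}{\|h_k'\|},\qquad q_k=t_k-\langle t_k,\bar t_k\rangle\bar t_k,\qquad\rho_k=\frac{\|h_k'\|}{\|h_{k-1}'\|},\qquad\bar z_k=W_k\bar t_{k-1}.$$
We view $q_k$ and $\rho_k$ as families indexed by the $\omega$-perturbations. They depend only on $W_1,\dots,W_k$. The induction below also shows that whp no $h_k'$ vanishes.

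**Prescription 1 (Choice of scales).** Let $\varepsilon$ be a small absolute constant, and let $\omega\le\varepsilon^{24}$. Set
$$\kappa=\max\big\{(\omega/\varepsilon^4)^{2/5},\ \min\{\varepsilon^8,1/L\}\big\},\qquad r=\frac{\omega}{\varepsilon^4\kappa^{3/2}},\qquad b=r\sqrt\kappa,$$
$$\theta=\sqrt\kappa/r,\qquad\gamma=\varepsilon\theta^2,\qquad H=\varepsilon^2\kappa.$$

Then either $r=\kappa$ or $\kappa L\le1$. In both cases,
$$r\le\kappa\le\varepsilon^8,\qquad\omega\le b\le\kappa^{3/2},\qquad\theta\omega=\varepsilon^4\kappa^2,\qquad\gamma r^2=\varepsilon\kappa.\tag{1}$$
Once $\varepsilon$ is fixed, $\kappa\asymp1/\ell$, $r\asymp\omega\ell^{3/2}$ and $b\asymp\omega\ell$.

**Definition 5 (Trust potential).** Let $S_k=\sum_{j\le k}(1-H)^{k-j}\log\rho_j$. The *trust potential* at layer $k$ is
$$X_k=\max_{\sigma=\pm1}\mathcal W_\theta\big(q_k,\ \gamma\|q_k\|^2+\sigma\gamma rS_k\big).$$

The weights reward rotation and recent changes of norm. By Lemma 1(a,b), a small potential controls all perturbations at once:
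$$X_k\le\varepsilon\kappa\quad\Longrightarrow\quad\sup\|q_k\|\le r,\quad\sup|S_k|\le r,\quad\operatorname{wid}(q_k)\le b.\tag{2}$$

The main estimate describes how the potential changes across a layer.

**Lemma 5 (One-layer recursion).** Suppose that $X_{k-1}\le\varepsilon\kappa$ whp. Then whp $\sup|\rho_k-1|\le Cb$ and
$$X_k\le(1-H)X_{k-1}+C\varepsilon^4\kappa^2+\max_{0\le s\le1}\big[C\varepsilon^2\kappa^2s^2-\tfrac15\varepsilon\kappa r\,s^3\big],$$
where $C$ does not depend on $\varepsilon$.

The cubic term comes from the contraction of angles in Fact 2. It keeps the potential bounded at arbitrarily large depth.

**Proposition 1 (Confinement).** With high probability, for all $k\le L$,
$$\sup\|q_k\|\le r,\qquad\operatorname{wid}(q_k)\le b,\qquad\sup\big|\log\|h_k'\|\big|\le r(1+\kappa k).$$

### 3.2 Constructing the worst perturbations

The lower bounds come from a backward pass with an added source term. Fix $s$ with $s^2\le1/2$, and put $\bar s=\sqrt{1-s^2}$.

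**Lemma 6 (Backward conditioning).** The network can be realised from independent standard Gaussian vectors $\bar z_1,\dots,\bar z_L,p_0,\dots,p_L$ and independent Gaussian layers $\widetilde W_1,\dots,\widetilde W_L$, so that $v=p_L$ and
$$W_kh=\langle\bar t_{k-1},h\rangle\bar z_k+\langle p_{k-1},h^\perp\rangle\delta_k+\Pi_k\widetilde W_kh^\perp\qquad\text{for all }h.\tag{3}$$
Here $h^\perp$ is the part of $h$ orthogonal to $\bar t_{k-1}$. The vector $\delta_k$ is $\bar s\,\varphi'(\bar z_k)\odot p_k+s\bar z_k$ rescaled to unit norm, and $\Pi_k$ projects onto its orthogonal complement. Moreover, $p_k$ is independent of $W_1,\dots,W_k$.

**Proposition 2 (Coherent block).** Consider a network of depth $n$, with $\omega n^{5/2}\le c_0$ for a small absolute constant $c_0$. Take $s\in\{0,\pm(2n)^{-1/2}\}$ and $\Delta W_k=\omega\,\delta_k\bar t_{k-1}^\top/m$. Then whp
$$\|q_n\|\ge c\,\omega n^{3/2},\qquad\langle v,t_n\rangle\ge c\,\omega n.$$
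If $s\ne0$, then also $\operatorname{sign}(s)\log\|h_n'\|\ge c\,\omega n^{3/2}$ whp.

For $s=0$, this is asymptotically the layerwise normalised gradient of $f$. So an AGD step on a single example, restricted to the last $\Theta(\ell)$ layers, attains the worst-case rotation and alignment up to a constant.

### 3.3 Consequences for optimisation

The linearised network predicts that an $\omega$-perturbation can move the output by $\omega L+o(1)$. The next theorem says when the linearisation can be believed.

**Theorem 2 (Radius of linearisation).** Let $\omega\le\omega_0$, and write $\Delta f=f(x;w+\Delta w)-f(x;w)$.

(a) If $\omega\le cL^{-5/2}$, then whp every $\omega$-perturbation satisfies
$$|\Delta f-\nabla_wf\cdot\Delta w|\le C\,\omega L\,(\omega L^{5/2})^{1/3}.$$

(b) If $L^{-5/2}\le\omega\le L^{-5/4}$, then $\sup\nabla_wf\cdot\Delta w=\omega L+o(1)$, but whp every $\omega$-perturbation satisfies
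$$|\Delta f|\le C\,\omega L\,(\omega L^{5/2})^{-2/5}.$$

In the range of part (b), once $\omega\gg L^{-5/2}$, the linearisation error cancels nearly all of the predicted progress. The orthogonality assumption behind AGD then fails even on a single training example. Below that radius, the assumption can be replaced by a proved bound.

**Corollary 1 (Majorisation without orthogonality).** Let $\mathcal L$ be the mean of $\frac12(f(x;w)-y)^2$ over a fixed number of examples with $\|x\|=1$ and $|y|\le1$. If $0<\eta\le cL^{-3/2}$, then whp every $(\eta/L)$-perturbation satisfies
$$\mathcal L(w+\Delta w)\le\mathcal L(w)+\nabla_w\mathcal L\cdot\Delta w+C\eta^{4/3}\sqrt L.$$

Along the AGD direction the linear term is $-\eta G$, where $G=\frac1L\sum_k\|\nabla_{W_k}\mathcal L\|_F$ is the gradient summary. Minimising the bound gives $\eta\asymp G^3L^{-3/2}$ at initialisation.

Theorem 1 is uniform over the whole ball, so it also applies to the end point of any training run that finishes inside the ball.

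**Corollary 2 (Frozen features).** Fix two inputs $x,x'$ of unit norm, and fix any $L$ and $\omega$. With high probability, every $\omega$-perturbation satisfies
$$\angle\big(h_L'(x),h_L'(x')\big)\le C\big(1/L+\omega^{2/5}\big).$$
Hence an optimiser that moves each layer by at most $\eta/L$ per step needs at least $c\,\vartheta^{5/2}L/\eta$ steps to separate these features by a given angle $\vartheta\ge2C/L$.

This holds for every loss and every update rule. A constant angle between the features of two inputs requires a constant change in some layer, whatever the depth.

## 4 Discussion

A random relu network has two critical radii. Up to $L^{-5/2}$, its output responds linearly to its weights. Between $L^{-5/2}$ and $L^{-5/4}$, it remains stable, but the contributions of its layers to rotation and alignment stop adding up. Beyond $L^{-5/4}$, the norm of its features can change by a large factor while their direction is still almost fixed. The $1/L$ rule, with a fixed learning rate, falls in this third range.

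One might hope that a deep network could learn features by sharing the work among its layers, each moving very little. Corollary 2 rules this out for plain relu networks at He initialisation. Achieving it requires a different architecture or a different initialisation.

**Directions for future work.**

- *Orthogonal weights.* AGD initialises with orthogonal matrices. We expect the same exponents after rescaling, but Fact 1 is specific to Gaussian matrices.
- *Finite width.* The theorems do not address depth comparable to width.
- *Later iterates.* Corollary 1 is centred at initialisation. A version centred at every point of the ball could give a full learning rate schedule.
- *Other architectures.* Lemma 3 allows any non-linearity. It may help to find the coherence depth of residual networks and of networks with nearly linear activations.

## Appendix A: Proofs

### Lemma 1 (Basic properties)

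For (a), restrict the supremum to one index and use $\mathbb E\exp(m\theta\langle g,q\rangle)=\exp(m\theta^2\|q\|^2/2)$. For (b), use $\log\mathbb E\exp U\ge\mathbb EU$. In (c), the supremum on the left is $1-H$ times the supremum on the right, so the claim follows from $\mathbb EU^{1-H}\le(\mathbb EU)^{1-H}$ for $U\ge0$. ∎

### Lemma 2 (Contraction)

By separability and monotone convergence, it suffices to treat finite families. For independent $g,g'$ and $s\in[0,1]$, let
$$U_\alpha=\sqrt{1-s}\,m\theta\langle g,q_\alpha\rangle+\sqrt s\,m\theta'\langle g',q'_\alpha\rangle,$$
with covariance matrix $\Sigma(s)$. For $n\ge1$, evaluate $F(u)=(\sum_\alpha\exp(nu_\alpha))^{1/n}$ at $u_\alpha=U_\alpha-\Sigma_{\alpha\alpha}/2+m\Psi_\alpha$.

The mixed second derivatives of $F$ are non-positive, and $\sum_{\alpha'}\partial_\alpha\partial_{\alpha'}F=\partial_\alpha F$. Gaussian integration by parts therefore gives
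$$\frac{d}{ds}\mathbb EF=-\frac14\sum_{\alpha\ne\alpha'}\big(\dot\Sigma_{\alpha\alpha}+\dot\Sigma_{\alpha'\alpha'}-2\dot\Sigma_{\alpha\alpha'}\big)\,\mathbb E\,\partial_\alpha\partial_{\alpha'}F.$$
Each bracket is non-negative by hypothesis, so $\mathbb EF$ is non-decreasing in $s$. Let $n\to\infty$. ∎

### Lemma 3 (Decoupling)

Apply Fact 1 to the family indexed by $(\alpha,z)$, with $y=z-\mu$ and weight $\Psi_\alpha+F(z)$. Take the expectation of $\exp(m\,\cdot)$ on both sides. On the left, $\xi$ contributes the factor $\exp(m\beta^2e^2/2)$. On the right, the supremum splits into independent suprema over $\alpha$ and over $z$. Dividing by $\exp(m\beta^2e^2/2)$ turns the factor involving $\alpha$ into $\exp(m\mathcal W_\beta(q,\Psi))$. ∎

### Lemma 4 (One neuron)

Put $p=\theta\varphi(z)\ge0$ and $S=\sqrt2\theta y$. After completing the square and translating $g$, the expectation equals
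$$\frac1{\sqrt{2\pi}}\int\sup_z\exp\big(-\tfrac12(u-p)^2-\tfrac12\lambda(z-y)^2\big)\,du.$$

If $y\ge0$, then $\frac12\lambda(z-y)^2\ge(p-S)^2/(4a)$. The integrand is then at most $\exp(-(u-S)^2/(2+4a))$, which gives $\sqrt{1+2a}$.

Now let $y<0$. Then $\frac12\lambda(z-y)^2\ge(p^2+2p|S|)/(4a)$. Put $T=|S|/(2a)$. Maximising over $p\ge0$ bounds the expectation by $\mathbb E\exp\big(a(g-T)_+^2/(1+2a)\big)$. For $u\ge0$, the normal density at $T+u$ is at most $\exp(-T^2/2)$ times its value at $u$. So the expectation is at most
$$1+\tfrac12\big(\sqrt{1+2a}-1\big)\exp(-T^2/2)\le1+\tfrac a2\exp\big(-\theta^2y^2/(4a^2)\big).\qquad∎$$

### Lemma 5 (One-layer recursion)

Constants in this proof do not depend on $\varepsilon$. Condition on $W_1,\dots,W_{k-1}$, with (2) holding at layer $k-1$. Abbreviate $W=W_k$, $\bar z=\bar z_k$, $q=q_{k-1}$ and $\bar t=\bar t_{k-1}$. The vector $\bar z$ is standard Gaussian, and is independent of the restriction of $W$ to $\bar t^\perp$.

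Hidden features are non-negative and $t_0=\bar t_0$, so $\langle t_{k-1},\bar t\rangle\ge0$. Each perturbation therefore gives
$$z=\sqrt{1-\|q\|^2}\,\bar z+Wq+u,\qquad\|u\|\le\omega,\qquad\rho_k=\|\varphi(z)\|,\qquad t_k=\varphi(z)/\rho_k.$$
Since $\|W\|_*\le3$ whp, every such $z$ lies in $K=\{z:\|z-\bar z\|\le6r\}$.

**Step 1: Remove the normalisation.** The derivative of $\varphi^2$ is $4z_+$, which is Lipschitz. Hence
$$\rho_k^2-\|\varphi(\bar z)\|^2=4\langle\bar z_+,Wq\rangle+O(r^2+\omega).$$
Given $\bar z$, the process $\langle\bar z_+,Wq\rangle$ has the law of $\|\bar z_+\|\langle g,q\rangle$. By (2) and Gaussian concentration, $\sup|\rho_k-1|\le C_1b$ whp, for an absolute constant $C_1$.

Put $D(z)=\varphi(z)-\varphi(\bar z)$ and $\theta'=\theta/(1-C_1b)$. Outside the ball of radius $1-C_1b$, normalisation is $(1-C_1b)^{-1}$-Lipschitz. So $\theta q_k$ is a contraction of $\theta'D(z)$. We also have $\|q_k\|\le\|D(z)\|/\rho_k$.

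Fix $\sigma=\pm1$, and define for each coordinate
$$\psi_i(z_i)=\gamma\big(\varphi(z_i)-\varphi(\bar z_i)\big)^2+\tfrac12\sigma\gamma r\big(\varphi(z_i)^2-\varphi(\bar z_i)^2\big).$$
Since $\log\rho_k=(\rho_k^2-1)/2+O(b^2)$ and $\gamma r^2b+\gamma rb^2\le2\varepsilon^4\kappa^2$, whp
$$\gamma\|q_k\|^2+\sigma\gamma rS_k\le\Psi+\frac1m\sum_i\psi_i(z_i)+C\varepsilon^4\kappa^2,\qquad\Psi:=(1-H)\sigma\gamma rS_{k-1}.$$
By Lemma 2, it remains to bound
$$\frac1m\log\mathbb E_g\exp\big(m\sup[\Psi+F_g(z)]\big),\qquad F_g(z)=\theta'\langle g,D(z)\rangle-\tfrac12\theta'^2\|D(z)\|^2+\frac1m\sum_i\psi_i(z_i).\tag{4}$$

**Step 2: Decouple.** Divide the perturbations into classes $e\le\|q\|<e+\omega$, where $e\in\{0,\omega,2\omega,\dots\}\cap[0,r]$. The number of classes does not depend on $m$, so it is enough to treat one.

Let $q^\circ$ be the projection of $q$ onto the ball of radius $e$. It has norm exactly $e$. Put $\mu=\sqrt{1-e^2}\,\bar z$ and $\beta=(1-H)\theta$. Then $\|\mu+Wq^\circ-z\|\le7\omega$ whp. So the supremum in (4) over this class is at most
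$$7\theta\omega+\sup_{\alpha,\,z\in K}\big[\Psi_\alpha+F_g(z)-\beta\|\mu+Wq^\circ_\alpha-z\|\big].$$

Apply Lemma 3 conditionally on $g$ and $\bar z$, and then integrate over $g$. By Markov's inequality, the contribution of the class to (4) is at most $7\theta\omega+\mathcal W_\beta(q^\circ,\Psi)+J+o(1)$. Here
$$J=\frac1m\log\mathbb E_{g,Z}\exp\Big(m\sup_{z\in K}\big[F_g(z)-\beta\|Y-z\|\big]\Big),\qquad Y=\mu+eZ.$$
The map $q\mapsto q^\circ$ is a contraction. Lemma 2 and Lemma 1(c) thus give
$$\mathcal W_\beta(q^\circ,\Psi)\le(1-H)\big[X_{k-1}-(\gamma-\tfrac12H\theta^2)e^2\big]\le(1-H)X_{k-1}-\gamma e^2+H\theta^2e^2.\tag{5}$$

Write $s=e/r$. We will show that, whp over $\bar z$,
$$J\le\gamma e^2-\tfrac15\gamma e^3+C\varepsilon^2\kappa^2s^2+C\varepsilon^4\kappa^2.\tag{6}$$
Adding (5) and (6) then proves the lemma, because $H\theta^2e^2=\varepsilon^2\kappa^2s^2$ and $\gamma e^3=\varepsilon\kappa rs^3$.

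**Step 3: Reduce to one neuron.** We may assume $\|\bar z\|\le2$. On $K$ we have $F_g\le C\sqrt\kappa(1+\|g\|)$, while $\mathbb P(\|Z\|>2)\le\exp(-m/2)$. The event $\|Z\|>2$ therefore contributes at most $1$ to the expectation defining $J$. We may discard it, since the right side of (6) is positive.

On the remaining event, $\|Y-z\|\le9r$. Round this distance up to a positive multiple $d\le10r$ of $\omega$, and put $\lambda=\beta/d$. Then
$$\beta\|Y-z\|\ge\tfrac12\lambda\|Y-z\|^2+\frac{\beta^2}{2\lambda}-\tfrac12\beta\omega.$$
The number of values of $\lambda$ does not depend on $m$. For each value, drop the constraint $z\in K$. The supremum and the expectation then factorise over coordinates. The law of large numbers for the coordinates of $\bar z$ gives $J\le\max_\lambda Q(\lambda)+\theta\omega+o(1)$, where now all variables are scalars and
$$Q(\lambda)=\mathbb E_{\bar z}\log\mathbb E_{g,Z}\exp\sup_z\big[\theta'gD(z)-\tfrac12\theta'^2D(z)^2+\psi(z)-\tfrac12\lambda(z-Y)^2\big]-\frac{\beta^2}{2\lambda}.$$

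Put $a=\theta^2/\lambda$, so that $a\le20\theta r=20\sqrt\kappa$. The only non-differentiable term of $\psi$ is $-2\gamma\varphi(\bar z)\varphi(z)$, which is concave. The other terms together have second derivative at most $6\gamma$. Hence
$$\psi(z)\le\psi(Y)+\psi'(Y)(z-Y)+3\gamma(z-Y)^2.$$
To complete the square, define
$$\lambda'=\lambda-6\gamma=\lambda(1-6\varepsilon a),\qquad\widetilde Y=Y+\frac{\psi'(Y)}{\lambda'},\qquad U=\psi(Y)+\frac{\psi'(Y)^2}{2\lambda'}.$$
The expectation over $g$ is at most $\exp(U)\,I(\widetilde Y)$, where $I$ is the bound in Lemma 4 with parameters $\theta',\lambda'$. The corresponding value of $a$ is
$$a'=\theta'^2/\lambda'=a\big(1+O(b+\varepsilon a)\big).$$

Let $\tau=\sqrt{1+2a'}$. Set $I_0=\tau$ if $\bar z\ge0$ and $I_0=1$ otherwise, and put $V=I(\widetilde Y)/I_0-1$. Factor out $I_0$ and use $\log y\le y-1$:
$$Q(\lambda)\le\Big[\mathbb E\log I_0-\frac{\beta^2}{2\lambda}\Big]+\mathbb E[\exp U-1]+\mathbb EV+\mathbb E[(\exp U-1)V].\tag{7}$$

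**Step 4: Estimate the four terms.** For small $\varepsilon$, the first term of (7) is
$$\tfrac14\log(1+2a')-\tfrac12(1-H)^2a\le(H+Cb)a-a^2/3.$$

For the second term, let $N=1+|\bar z|+|Z|$. Since $|Y-\bar z|\le eN$,
$$|\psi(Y)|\le C\varepsilon\kappa sN^2,\qquad|\psi'(Y)|\le C\gamma rN,\qquad\psi'(Y)^2/\lambda'\le CHaN^2,\qquad|\widetilde Y-Y|\le CraN.$$
Both $Y$ and $\bar z$ are standard normal, so Fact 2 gives
$$\mathbb E\psi(Y)=\gamma\Big(e^2-\frac{2e^3}{3\pi}+O(e^4)\Big)\le\gamma e^2-\tfrac15\gamma e^3.$$
The coefficient of $N^2$ in the bound on $|U|$ is small, so the exponential moments needed for a Taylor expansion are finite. Therefore
$$\mathbb E[\exp U-1]\le\gamma e^2-\tfrac15\gamma e^3+CHa+C\varepsilon^2\kappa^2s^2,\qquad\mathbb E(\exp U-1)^2\le C\kappa^2.$$

For the third term, write
$$V=\big(\tau^{\mathbf 1[\widetilde Y\ge0]-\mathbf 1[\bar z\ge0]}-1\big)+V',\qquad0\le V'\le Ca\exp(-c\theta^2\widetilde Y^2/a^2).$$
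Rotate $(\bar z,Z)$ to independent standard normals $(Y,Y^\perp)$. Then $N\le1+2|Y|+2|Y^\perp|$, which gives
$$\mathbb P(|Y|\le y+CraN)\le C'(y+ra)\qquad\text{for all }y\ge0.$$
It follows that $\mathbb EV'\le Ca^2/\theta$, and that $Y$ and $\widetilde Y$ have different signs with probability $O(ra)$. So replacing $\widetilde Y$ by $Y$ in the first part of $V$ changes its mean by $O(ra^2)$.

After this replacement, the two possible sign changes between $\bar z$ and $Y$ have the same probability, which is at most $r$. Their values sum to $\tau+\tau^{-1}-2=O(a^2)$. Using $1/\theta\le\sqrt\kappa$ and $a/\theta\le20r$, we conclude that
$$\mathbb EV\le C\sqrt\kappa\,a^2,\qquad\mathbb EV^2\le Cra^2\le C\kappa a^2.$$
By Cauchy–Schwarz, the fourth term of (7) is at most $C\kappa^{3/2}a$.

Summing the four estimates gives
$$Q(\lambda)\le\gamma e^2-\tfrac15\gamma e^3+C\varepsilon^2\kappa^2s^2+C(H+\kappa^{3/2})a-a^2/4.$$
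The last two terms total at most $C^2(H+\kappa^{3/2})^2=O(\varepsilon^4\kappa^2)$. This proves (6). ∎

### Proposition 1 (Confinement)

We have $X_0=0$, and we apply Lemma 5 inductively.

If $r=\kappa$, the maximum over $s$ is $O(\varepsilon^4\kappa^2)$. Summing the geometric series gives $X_k\le C\varepsilon^4\kappa^2/H=C\varepsilon^2\kappa$.

If instead $\kappa L\le1$, each layer adds at most $C\varepsilon^2\kappa^2$. Again $X_k\le C\varepsilon^2\kappa$.

Choose $\varepsilon$ with $C\varepsilon\le1$. The induction then continues through all $L$ layers, and (2) holds at each of them. Finally, $\log\|h_k'\|=S_k+H\sum_{j<k}S_j$. ∎

From here on $\varepsilon$ is fixed, and constants may depend on it.

### Lemma 6 (Backward conditioning)

Start from the independent variables in the statement. Put $\bar t_0=x$, $\bar t_k=\varphi(\bar z_k)/\|\varphi(\bar z_k)\|$ and
$$V_k=\delta_kp_{k-1}^\top/m+\Pi_k\widetilde W_k.$$
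On the exponentially unlikely event that a vector to be normalised is zero, use any fixed unit vector.

Condition on all the $\bar z_j$, on the $p_j$ with $j\ge k$, and on the $\widetilde W_j$ with $j>k$. This fixes $\delta_k$, and $V_k$ is then a Gaussian layer. By downward induction, $V_1,\dots,V_k$ are independent Gaussian layers, independent of the conditioning variables.

Now define $W_k$ by (3), that is, $W_kh=\langle\bar t_{k-1},h\rangle\bar z_k+V_kh^\perp$. Given $v$ and the earlier $\bar z_j,V_j$, it is a Gaussian layer. So the network has the required law. The matrices $W_1,\dots,W_k$ are functions of the $\bar z_j$ and $V_j$ with $j\le k$, and these are independent of $p_k$. ∎

### Proposition 2 (Coherent block)

We show inductively that $\|q_k\|$, $\langle p_k,t_k\rangle$ and $\rho_k$ have deterministic limits $e_k$, $\chi_k$ and $\varrho_k$, starting from $e_0=\chi_0=0$. Put
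$$A_k=\sqrt{1-e_{k-1}^2},\qquad a_k=\chi_{k-1}+\omega A_k,\qquad\nu_k^2=e_{k-1}^2+2\bar s^2a_k^2.$$
The vector $t_{k-1}$ is independent of $(\bar z_k,p_k,\widetilde W_k)$. By (3), the vector $(W_k+\Delta W_k)t_{k-1}$ is within $o(1)$ of one with independent coordinates of the form
$$Y=B\bar z+\xi,\qquad B=A_k+sa_k,\qquad\xi=e_{k-1}Z+\bar sa_k\varphi'(\bar z)p.$$
Here $\bar z,p,Z$ are independent standard normals. The law of large numbers supplies the limits at layer $k$.

Suppose that $\nu_k$ is small, and note that $|a_k|\le\nu_k$. Write $\varphi(Y)=B\varphi(\bar z)+\varphi'(\bar z)\xi+R$, where $|R|\le\sqrt2|\xi|\,\mathbf 1[|B\bar z|\le|\xi|]$. Since $\bar z$ has bounded density, each of $R^2$, $|R\xi|$ and $|R\varphi(\bar z)|$ has expectation $O(\nu_k^3)$. Also $\mathbb E\varphi'(\bar z)^2\xi^2=\nu_k^2$. Thus
$$\mathbb E\varphi(Y)^2=B^2+\nu_k^2+O(\nu_k^3),\qquad\mathbb E\varphi(Y)\varphi(\bar z)=B+O(\nu_k^3).$$
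Gaussian integration by parts gives
$$\mathbb E\,p\,\varphi(Y)=\bar sa_k\,\mathbb E\varphi'(\bar z)\varphi'(Y)=\bar sa_k(1+O(\nu_k)).$$
Together these yield
$$e_k^2=\nu_k^2(1+O(\nu_k)),\qquad\chi_k=\bar sa_k(1+O(\nu_k)),\qquad\log\varrho_k=sa_kA_k+O(a_k^2+\nu_k^3).$$

As long as $\sum_{j<k}\nu_j$ is below a small constant, all products of the error factors lie in $[\frac12,2]$. Also $\bar s^n\ge\frac12$. The recursion then gives $a_k\asymp\omega k$ and $\nu_k^2\asymp\omega^2k^3$. Hence $\sum_{j\le k}\nu_j\le C\omega n^{5/2}\le Cc_0$, which closes the induction if $c_0$ is small.

We obtain $e_n\asymp\omega n^{3/2}$ and $\chi_n\asymp\omega n$. For $s\ne0$,
$$\operatorname{sign}(s)\sum_k\log\varrho_k\ge c\,\omega n^{3/2}-C(\omega^2n^3+\omega^3n^{11/2})\ge\tfrac c2\,\omega n^{3/2}.\qquad∎$$

### Theorem 1 (Sharp relative trust)

Take $\omega_0=\min\{\varepsilon^{24},c_0\}$. The upper bounds on rotation and gain are given by Proposition 1. The readout is independent of the layers, so $\sup|\langle v,t_L\rangle|\le\operatorname{wid}(q_L)+o(1)\le b+o(1)$.

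For the lower bounds, put $n=\min\{L,\lfloor(c_0/\omega)^{2/5}\rfloor\}\asymp\ell$. Applying Proposition 2 to the last $n$ layers gives the rotation and the alignment.

For the gain, apply Proposition 2 to $\lfloor L/n\rfloor$ successive blocks, each with an independent auxiliary readout. The perturbed input to a block depends only on earlier blocks, so it is independent of that block's weights. The logarithmic gains add by homogeneity. Any remaining layers are left unperturbed, and change the norm by a factor $1+o(1)$.

The final claim follows from
$$\big|\|h_L'\|-\|h_L\|\big|\le\|h_L'-h_L\|\le\big|\|h_L'\|-\|h_L\|\big|+\|h_L\|\,\angle(h_L',h_L).\qquad∎$$

### Theorem 2 (Radius of linearisation)

Use Lemma 6 with $s=0$. Then $\delta_k=\varphi'(\bar z_k)\odot p_k+o(1)$ and, by (3), $W_k^\top\delta_k=p_{k-1}+o(1)$ in norm. So the $p_k$ are the backpropagated vectors up to $o(1)$, and uniformly over perturbations
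$$\nabla_wf\cdot\Delta w=\sum_k\langle\delta_k,\Delta W_kh_{k-1}\rangle+o(1).$$
The supremum of this expression is $\omega L+o(1)$. Part (b) now follows from the alignment and gain bounds of Theorem 1.

For part (a) we have $r\asymp\omega L^{3/2}$ and $b\asymp\omega L$, and $rL$ is small. Proposition 1 gives $\|h_k'-h_k\|\le Cr$ for all $k$. Put
$$z_k=(W_k+\Delta W_k)h_{k-1}',\qquad R_k(z)=\varphi(z)-\varphi'(\bar z_k)\odot z.$$
Then
$$\langle p_k,h_k'\rangle=\langle p_{k-1},h_{k-1}'\rangle+\langle\delta_k,\Delta W_kh_{k-1}'\rangle+\langle p_k,R_k(z_k)\rangle+o(1).$$
Summing over $k$ gives
$$\Delta f-\nabla_wf\cdot\Delta w=\sum_k\langle p_k,R_k(z_k)\rangle+O(\omega Lr)+o(1).\tag{8}$$

Fix $\sigma=\pm1$, and let $\Psi_k=\sigma\sum_{j\le k}\langle p_j,R_j(z_j)\rangle$. Set
$$\beta_L=(rL)^{1/3},\qquad\beta_{k-1}^2=\beta_k^2+C_2r/\beta_L,$$
with $C_2$ a large constant. Then $\beta_k\asymp\beta_L$, and $\beta_k\le1$ when $rL$ is small enough. Define
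$$M_k=\mathbb E_g\sup\big[\beta_k\langle g,h_k'\rangle+\Psi_k\big].$$
We have $M_0=0$ and $M_L\ge\sup\Psi_L$. It suffices to prove that
$$M_k\le M_{k-1}+2\beta_{k-1}\omega+Cbr+o(1).\tag{9}$$
Indeed, (8) and (9), for both signs, bound the error by $C\omega L(rL)^{1/3}$.

To prove (9), write $h_{k-1}'=A\bar t_{k-1}+q$ with $q\perp\bar t_{k-1}$. By (3),
$$\|z_k-A\bar z_k-\chi\delta_k-\widetilde W_kq\|\le2\omega,\qquad\chi=\langle p_{k-1},q\rangle-\langle\widetilde W_k^\top\delta_k,q\rangle.$$
Each of $p_{k-1}$ and $\widetilde W_k^\top\delta_k$ is a standard Gaussian vector independent of $W_1,\dots,W_{k-1}$. Proposition 1 therefore gives $|\chi|\le Cb$ whp, for all perturbations.

Let $F(z)=\beta_k\langle g,\varphi(z)\rangle+\sigma\langle p_k,R_k(z)\rangle$ for a fresh $g$. Treat $\chi$ and $z$ as free indices, subject to $|\chi|\le Cb$ and $\|z-\bar z_k\|\le Cr$. By Gaussian concentration,
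$$M_k\le\sup\big[\Psi_{k-1}+F(z)-\beta_{k-1}\|A\bar z_k+\chi\delta_k+\widetilde W_kq-z\|\big]+2\beta_{k-1}\omega+o(1).$$
Everything here other than $\widetilde W_k$ is independent of $\widetilde W_k$. Apply Fact 1, in which the term containing $\xi$ is $o(1)$, and use concentration again:
$$M_k\le M_{k-1}+2\beta_{k-1}\omega+\sup_{A,e,\chi}\ \sup_{\|u\|\le Cr}\big[F(Y+u)-\beta_{k-1}\|u\|\big]+o(1).$$
Here $Y=A\bar z_k+eZ+\chi\delta_k$, with $|A-1|\le Cr$, $0\le e\le Cr$ and $|\chi|\le Cb$. The inner supremum is whp $C$-Lipschitz in these three parameters. By a finite net, we may treat them as fixed.

Write $F(z)=\frac1m\sum_iF_i(z_i)$. Each $F_i$ is linear on either side of zero and has Lipschitz constant at most $\Lambda_i=\sqrt2(|g_i|+|p_{k,i}|)$. For $\lambda>0$, the maximiser below satisfies $|y|\le\Lambda_i/\lambda$, so
$$\sup_y\big[F_i(Y_i+y)-\tfrac12\lambda y^2\big]\le F_i(Y_i)+\frac{F_i'(Y_i)^2+\Lambda_i^2\,\mathbf 1[|Y_i|\le\Lambda_i/\lambda]}{2\lambda}.$$
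For $u\ne0$, take $\lambda=\beta_{k-1}/\|u\|$, so that $1/\lambda\le Cr/\beta_L$. Then
$$F(Y+u)-\beta_{k-1}\|u\|\le F(Y)+\frac1{2\lambda}\Big[\frac1m\sum_i\big(F_i'(Y_i)^2+\Lambda_i^2\,\mathbf 1[|Y_i|\le Cr\Lambda_i/\beta_L]\big)-\beta_{k-1}^2\Big].$$

In scalar notation, $Y$ and $\bar z$ can differ in sign only if $|\bar z|\le Cr(|Z|+|p|)$. The variable $\bar z$ has bounded density, and $g$ is independent of $(\bar z,p,Z)$. By the law of large numbers, the average in the bracket is at most $\beta_k^2+Cr/\beta_L+o(1)$. So the bracket is negative whp if $C_2$ is large enough.

Finally, the law of large numbers and Gaussian integration by parts in $p$ give
$$F(Y)=\sigma\chi\,\mathbb E\big[\varphi'(\bar z)\big(\varphi'(Y)-\varphi'(\bar z)\big)\big]+o(1)=O(br)+o(1).$$
This proves (9). ∎

### Corollary 1 (Majorisation without orthogonality)

The loss on each example changes by exactly $(f-y)\Delta f+\frac12(\Delta f)^2$, and $|f-y|\le1+o(1)$. Put $\omega=\eta/L$. Theorem 2(a) bounds the linearisation error by $C\eta^{4/3}\sqrt L$. Theorem 1 gives $(\Delta f)^2\le C\eta^2$, which is of no larger order. Average over the examples. ∎

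### Corollary 2 (Frozen features)

Let $\vartheta_k$ be the wide-network angle between the two unperturbed feature vectors at layer $k$. By Fact 2,
$$\vartheta_k(\vartheta_k-\vartheta_{k+1})\ge\cos\vartheta_{k+1}-\cos\vartheta_k\ge c\,\vartheta_k^3.$$
Thus $\vartheta_{k+1}\le\vartheta_k-c\,\vartheta_k^2$, and so $\vartheta_L\le C/L$.

For $\omega\le\omega_0$, Theorem 1 shows that each feature vector rotates by at most $C\omega^{2/5}$. For larger $\omega$, the bound is trivial after increasing $C$. Finally, $T$ steps of size at most $\eta/L$ produce a $(T\eta/L)$-perturbation, which gives the bound on the number of steps. ∎
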